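\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\med}{med}

\title{The Cost of Commutativity for Convex Combinations in Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bento, Cruz Neto and Melo defined a commutative convex combination of $N$ points in a Hadamard manifold by forming iterated geodesic combinations in all $N!$ orders and taking their barycenter. We determine how far this construction can be shortened. We allow any fixed finite composition of its two operations: dividing a geodesic segment in a prescribed ratio, at unit cost, and taking a barycenter of points that would coincide in Euclidean space, at no cost. For $N\geq14$ we find the exact least cost of a composition that is commutative on every Hadamard manifold. It is asymptotic to $N2^{N-2}$, and the optimal combination satisfies Jensen's inequality. The lower bound assumes no symmetry in the composition and holds on one explicit real-analytic surface. On that surface, even commutativity up to relative error $\varepsilon$ costs at least $cN^{-6}\min\{2^N,\varepsilon^{-1/10}\}$, also for randomized compositions.
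\end{abstract}
{\bf Keywords}: Convex combination; Barycenter; Jensen's inequality; Lower bound; Hadamard manifold\\
{\bf Subclass}: 52A55; 53C20; 47A64; 68Q17

\section{Introduction}
This paper concerns the number of geodesics needed to form a convex combination that does not depend on the order of its points. In a Hadamard manifold, one can combine $x_1,\ldots,x_N$ by moving from $x_1$ part of the way to $x_2$, from there part of the way to $x_3$, and so on. This is the inductive mean of Sturm \cite{sturm}, called the pseudo-convex combination by Zhou and Huang \cite{zhou}. In the linear setting all $N!$ orders give the same point, and curvature separates these points. Bento, Cruz Neto and Melo \cite[Definition~2.2]{bento} restore commutativity by taking the barycenter of the $N!$ results, and they prove Jensen's inequality for the point so obtained.

Their definition uses two operations. A \emph{geodesic step} divides a segment in a prescribed ratio. A \emph{merge} takes the barycenter of points that represent the same Euclidean convex combination. We call any fixed finite composition of these operations a \emph{scheme}, and ask how many geodesic steps a commutative scheme must have when merges are free. Some restriction on barycenters is needed for the question to have content, since the barycenter of $x_1,\ldots,x_N$ is itself commutative. The scheme of \cite{bento} takes at least $N!/2$ steps, even if repeated computations are shared.

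The closest earlier work is on matrix means. Ando, Li and Mathias \cite{alm} and Bini, Meini and Poloni \cite{bmp} build commutative means from geodesic steps by nested limits, at factorial cost; see \cite{lawson} for metric spaces. Poloni \cite{poloni} found a cheaper mean of four matrices. He also gave group-theoretic obstructions to simplifying the recursion for five or more. These apply to symmetries that follow formally from the shape of the construction, and he conjectures that compositions have no others. In another direction, the barycenter can be approximated by geodesic steps alone, at random \cite{sturm} or deterministically \cite{holbrook,lim}, and $O(N\varepsilon^{-2})$ steps give relative error $\varepsilon$. The first family of methods is thus expensive in $N$, and the second in the accuracy. We know of no published lower bound of this kind that assumes only that the resulting map is commutative, or nearly so.

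We prove the following.
\begin{itemize}
\item[a)] For $N\geq14$, the least number of geodesic steps in a scheme that is commutative on every Hadamard manifold is exactly
\begin{equation}\label{gN}
g(N):=N2^{N-2}-\binom N2-3\binom N3-\binom N4+
\begin{cases}0,&N\text{ odd},\\[2pt] \frac12\binom N{N/2}-N,&N\text{ even}.\end{cases}
\end{equation}
The optimal scheme extends to arbitrary positive weights and satisfies Jensen's inequality; see Theorem~\ref{exact}. For example, $g(14)=56862$, while $14!/2>4\cdot10^{10}$.
\item[b)] A scheme, possibly random, that is commutative up to $\varepsilon$ times the diameter of the data on every Hadamard manifold needs at least $cN^{-6}\min\{2^N,\varepsilon^{-1/10}\}$ geodesic steps. Hence its cost cannot be polynomial in both $N$ and $\log(1/\varepsilon)$. A version of the bound survives when arbitrary barycenters of $k$ points are admitted as steps; see Theorem~\ref{approx}.
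\end{itemize}
Both lower bounds need commutativity only on one explicit surface $\Sigma$, which does not depend on $N$ or $\varepsilon$. They concern constructions whose ratios are prescribed independently of the points. This is the case for the scheme of \cite{bento} and for all the iterations above when they are run for a fixed number of rounds.

The main difficulty is that a scheme could be commutative by accident, with no visible symmetry. To exclude this, we run the scheme on the vertices of the Euclidean simplex and record the segments it draws by a positive measure. The Fourier transform of this measure can be read from the values of the scheme on $\Sigma$. Commutativity therefore forces the whole drawing to be invariant under permutations, and one can count orbits. Orbit counting is familiar from lower bounds for symmetric circuits \cite{dawar}, where symmetry of the circuit is a hypothesis.

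Section~\ref{sec2} fixes the notation and defines schemes. Section~\ref{sec3} introduces $\Sigma$ and proves the invariance of the drawing. Section~\ref{sec4} treats exact and approximate commutativity.

\section{Preliminaries}\label{sec2}
In this section, we recall the properties of barycenters that we use and describe the class of constructions.

\subsection{Notation and terminology}
Let $M$ be a Hadamard manifold with distance $d$, and let $\gamma_{x,y}:[0,1]\to M$ be the geodesic from $x$ to $y$. Given points $y_j$ and weights $t_j>0$ with sum one, their \emph{barycenter} $b$ is the unique minimizer of $\sum_jt_jd^2(\cdot,y_j)$. For two points it is $\gamma_{y_1,y_2}(t_2)$. The following facts can be found in \cite{karcher} and \cite[Sections 4 and 6]{sturm}.

\begin{proposition}\label{bary}
The barycenter $b$ has the following properties:
\begin{itemize}
\item[(a)] $\sum_jt_j\exp_b^{-1}y_j=0$;
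\item[(b)] $\sum_jt_jd^2(b,y_j)\leq\sum_jt_jd^2(y,y_j)-d^2(y,b)$ for every $y\in M$;
\item[(c)] if a closed convex set $D$ contains the $y_j$, then $b\in D$, and $\varphi(b)\leq\sum_jt_j\varphi(y_j)$ for every lower semicontinuous convex $\varphi:D\to\R$.
\end{itemize}
\end{proposition}

Throughout, $N\geq2$ and $\mathcal P_N$ is the group of permutations of $\{1,\ldots,N\}$. For an $N$-tuple $x$ we put $(\sigma x)_i=x_{\sigma(i)}$. The Euclidean norm is $|\cdot|$, the standard basis of $\R^N$ is $\mathbf e_1,\ldots,\mathbf e_N$, and the \emph{simplex} is its convex hull. The coordinates of a point $p$ of the simplex are written $p^i$. The letters $C,c$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are also absolute.

\subsection{Combination schemes}
\begin{definition}\label{scheme}
A \emph{scheme} $T$ is a finite list of nodes beginning with the sources $1,\ldots,N$. Each other node $v$ has edges $e=(v,u)$ to earlier nodes, with weights $t_e>0$ of sum one. One node $o$ is the output, and every node other than a source can be reached from $o$.

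Given $x\in M^N$, place $x_i$ at the source $i$ and let $x_v$ be the barycenter of the points $x_u$ with the weights $t_{(v,u)}$. We set $T(x):=x_o$. For the input $(\mathbf e_1,\ldots,\mathbf e_N)$ in $\R^N$, the point at $v$ is denoted by $p_v$ and called the \emph{weight vector} of $v$.

A node $v$ other than a source is a \emph{merge} if $p_u=p_v$ for all its edges $(v,u)$, and a \emph{step} otherwise. The scheme has \emph{arity} $k$ if each step has at most $k$ edges.
\end{definition}

In a scheme of arity $2$ all steps are geodesic steps. The number of merges and the number of their edges are unrestricted. The combination of \cite{bento} is a scheme of arity $2$ whose output is a merge.

\begin{definition}
A \emph{random scheme} is a finitely supported probability distribution on schemes with $N$ sources. It is \emph{$\varepsilon$-commutative} on $M$ if
\[
\E\,d(T(x),T(\sigma x))\leq\varepsilon\diam\{x_1,\ldots,x_N\},\qquad x\in M^N,\quad\sigma\in\mathcal P_N.
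\]
Schemes are a special case, and a $0$-commutative scheme is called \emph{commutative}.
\end{definition}

On a geodesic line, barycenters are arithmetic means. Place $x_i$ at distance one from a point occupied by all the other inputs, and exchange $i$ and $j$. This shows that an $\varepsilon$-commutative random scheme satisfies
\begin{equation}\label{weights}
\E\,|p_o^i-p_o^j|\leq\varepsilon,\qquad 1\leq i,j\leq N.
\end{equation}

Fix a scheme. Consider the walk that starts at $o$, follows each edge $e$ with probability $t_e$, and stops at a source. It stops at $i$ with probability $p_o^i$. Let $w_e\in(0,1]$ be the probability that it uses $e$. On the edges leaving a given node, $w_e$ is proportional to $t_e$. For every function $F$ on the nodes, summing increments along the walk gives
\begin{equation}\label{tele}
\sum_{e=(v,u)}w_e\big(F(u)-F(v)\big)=\sum_{i=1}^Np_o^iF(i)-F(o).
\end{equation}
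The same identity holds for the walk started at any other node, with its own probabilities. Taking $F(v)=\varphi(x_v)$ and using Proposition~\ref{bary}(c), we obtain Jensen's inequality for every scheme.

\begin{proposition}\label{jensen}
Let $D\subset M$ be closed and convex, and let $\varphi:D\to\R$ be convex and lower semicontinuous. If $x\in D^N$, then $T(x)\in D$ and $\varphi(T(x))\leq\sum_ip_o^i\varphi(x_i)$.
\end{proposition}

\subsection{The measure of a scheme}
For an edge $e=(v,u)$ put $\Delta_e:=p_u-p_v$. Define a positive measure $\nu$ on the simplex by
\begin{equation}\label{nu}
\int\psi\,d\nu:=\sum_{e=(v,u)}w_e|\Delta_e|^2\int_0^1(1-\tau)\,\psi(p_v+\tau\Delta_e)\,d\tau,
\end{equation}
and let $\hat\nu(\xi):=\int\exp(\mathrm i\langle\xi,p\rangle)\,d\nu(p)$. Merges contribute nothing to this sum. The support of $\nu$ is the union of the segments $[p_v,p_u]$ over the edges of the steps.

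For $\zeta\in\{-1,1\}^N$, define $\nu_\zeta$ in the same way with $\langle\zeta,\Delta_e\rangle^2$ in place of $|\Delta_e|^2$. Then $\nu$ is the average of the $\nu_\zeta$. Since $\sum t_e\Delta_e=0$ at each node, \eqref{tele} with $F(v)=\langle\zeta,p_v\rangle^2$ gives $\sum_ew_e\langle\zeta,\Delta_e\rangle^2\leq1$. Thus all these measures have mass at most $1/2$.

\section{A test surface}\label{sec3}
In this section, we show that the values of a scheme on a suitable surface determine $\nu$.

\subsection{Schemes on almost flat surfaces}
For a smooth convex function $h:\R\to(0,\infty)$, let $M_h$ be the plane with coordinates $(s,z)$ and metric $ds^2+h(s)^2dz^2$. It is a Hadamard surface of curvature $-h''/h$; see \cite{bishop}. The coordinate $s$ is $1$-Lipschitz, and geodesics satisfy
\begin{equation}\label{geo}
\ddot s=h(s)h'(s)\dot z^2,\qquad \ddot z=-2\frac{h'(s)}{h(s)}\dot s\dot z.
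\end{equation}
The error term in the next lemma does not depend on the size of the scheme. This is what allows merges to be free in Theorem~\ref{approx}.

\begin{lemma}\label{expansion}
Suppose that $h(0)=1$ and $|h'|,|h''|\leq\theta\leq1/6$ on $[-3,3]$. Let $x_i=(\xi_i,\zeta_i)\in M_h$, with $|\xi_i|\leq2$ and $\zeta_i=\pm1$. Then every scheme satisfies
\[
s(T(x))=\langle\xi,p_o\rangle-\int h'(\langle\xi,p\rangle)\,d\nu_\zeta(p)+O(\theta^2).
\]
\end{lemma}
\begin{proof}
For $e=(v,u)$ write $\gamma_e=(s_e,z_e):=\gamma_{x_v,x_u}$ and $d_e:=d(x_v,x_u)$. The inputs lie in the closed ball of radius $3$ about the origin. This ball is convex, so it contains all the $x_v$ and $\gamma_e$, and $d_e\leq6$. On it, $|s|\leq3$ and $|h(s)-1|\leq3\theta\leq1/2$. Proposition~\ref{bary}(b) and \eqref{tele}, with $F(v)=d^2(0,x_v)$, give
\begin{equation}\label{energy}
\sum_ew_ed_e^2\leq9.
\end{equation}
This also holds for the walk started at any other node.

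We now compute in coordinates. We have $|\dot\gamma_e|\leq2d_e$, so $|\ddot\gamma_e|\leq C\theta d_e^2$ by \eqref{geo}. Proposition~\ref{bary}(a) says that $\sum t_e\dot\gamma_e(0)=0$, the sum being over the edges leaving a fixed node $v$. By Taylor's formula, over the same edges,
\begin{equation}\label{taylor}
\sum t_e(x_u-x_v)=\sum t_e\int_0^1(1-\tau)\ddot\gamma_e(\tau)\,d\tau.
\end{equation}
Put $\bar x_v:=\sum_ip_v^ix_i$ and $Y_v:=x_v-\bar x_v$. Then $Y$ vanishes at the sources, and \eqref{taylor} gives
\begin{equation}\label{drift}
\Big|\sum t_e(Y_u-Y_v)\Big|\leq C\theta\sum t_ed_e^2.
\end{equation}
Applying \eqref{tele} and \eqref{energy} to the walk started at $v$, we obtain $|Y_v|\leq C\theta$ for every $v$. Next, sum the identity
\[
|Y_u-Y_v|^2=\big(|Y_u|^2-|Y_v|^2\big)-2\langle Y_v,Y_u-Y_v\rangle
\]
over all edges with the weights $w_e$. The first terms add up to $-|Y_o|^2$. We group the second terms by $v$ and use \eqref{drift} and \eqref{energy}. The result is
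\begin{equation}\label{gradY}
\sum_ew_e|Y_u-Y_v|^2\leq C\theta^2.
\end{equation}

Let $\bar\gamma_e=(\bar s_e,\bar z_e)$ be the affine path from $\bar x_v$ to $\bar x_u$. Thus $\bar s_e(\tau)=\langle\xi,p_v+\tau\Delta_e\rangle$ and $\dot{\bar z}_e=\langle\zeta,\Delta_e\rangle$. The difference $\gamma_e-\bar\gamma_e$ has end values $Y_v,Y_u$ and second derivative $\ddot\gamma_e$. Hence
\[
|s_e-\bar s_e|\leq C\theta,\qquad |\dot z_e-\dot{\bar z}_e|\leq\beta_e:=|Y_u-Y_v|+C\theta d_e^2,
\]
and $\sum_ew_e\beta_e^2\leq C\theta^2$ by \eqref{energy} and \eqref{gradY}. In particular, $|h(s_e)h'(s_e)-h'(\bar s_e)|\leq C\theta^2$. From \eqref{geo} we get
\[
\big|\ddot s_e-h'(\bar s_e)\dot{\bar z}_e^{\,2}\big|\leq C\theta^2d_e^2+\theta\beta_e(4d_e+\beta_e).
\]
By the Cauchy--Schwarz inequality, the sum of the right-hand sides with the weights $w_e$ is $O(\theta^2)$. Finally, \eqref{tele} and \eqref{taylor} give
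\[
\langle\xi,p_o\rangle-s(x_o)=\sum_ew_e\int_0^1(1-\tau)\ddot s_e(\tau)\,d\tau,
\]
and the lemma follows from the definition of $\nu_\zeta$.
\end{proof}

\subsection{Symmetry of the measure}
The test surface is $\Sigma:=M_f$, where
\[
f(s):=1+\int_{-\infty}^s(s-y)\,\frac{2+\cos y}{(1+y^2)^{3/2}}\,dy.
\]
Since $f>1$ and $f''(s)=(2+\cos s)(1+s^2)^{-3/2}$, it is a real-analytic Hadamard surface with curvature in $(-3,0)$. For $s\leq-1$ we have $f(s)\leq3$ and $0<f'(s)\leq2s^{-2}$.

\begin{proposition}\label{fourier}
There is an absolute constant $L_0$ with the following property. If a random scheme is $\varepsilon$-commutative on $\Sigma$, then for all $L\geq L_0$, $\xi\in[-L,L]^N$ and $\sigma\in\mathcal P_N$,
\[
\E\,|\hat\nu(\xi)-\hat\nu(\sigma\xi)|\leq C\big(L^{-2}+L^8\varepsilon\big).
\]
In particular, the measure of a scheme that is commutative on $\Sigma$ is invariant under $\mathcal P_N$.
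\end{proposition}
\begin{proof}
Choose $s_0\in2\pi\mathbb Z$ with $|s_0+L^3|\leq\pi$, and put $h(s):=f(s_0+Ls)/f(s_0)$. The map $(s,z)\mapsto(s_0+Ls,Lz/f(s_0))$ from $M_h$ onto $\Sigma$ multiplies distances by $L$. So the random scheme is $\varepsilon$-commutative on $M_h$. For large $L$, Lemma~\ref{expansion} applies with $\theta=CL^{-5}$. Moreover, on $[-3,3]$,
\[
h''(s)=L\kappa\big(2+\cos Ls+O(L^{-2})\big),\qquad \kappa:=\frac{L}{f(s_0)(1+s_0^2)^{3/2}},
\]
and $cL^{-8}\leq\kappa\leq CL^{-8}$. For $|y|\leq L+\pi/2$ it follows that
\begin{align*}
h'\Big(\frac{y+\pi}L\Big)-2h'\Big(\frac yL\Big)+h'\Big(\frac{y-\pi}L\Big)
&=\frac1L\int_0^\pi\Big[h''\Big(\frac{y+t}L\Big)-h''\Big(\frac{y-t}L\Big)\Big]dt\\
&=-4\kappa\sin y+O(L^{-10}).
\end{align*}
Fix $\phi\in\{0,\pi/2\}$ and $\zeta\in\{-1,1\}^N$. For $j=-1,0,1$, consider the input $x^{(j)}$ with points $x_i^{(j)}=((\xi_i+\phi+j\pi)/L,\zeta_i)$. The coordinates of a point of the simplex sum to one, so Lemma~\ref{expansion} yields
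\begin{multline*}
s(T(x^{(1)}))-2s(T(x^{(0)}))+s(T(x^{(-1)}))\\
=4\kappa\int\sin(\langle\xi,p\rangle+\phi)\,d\nu_\zeta(p)+O(L^{-10}).
\end{multline*}
Subtract the same formula for $(\sigma\xi,\sigma\zeta)$. Each input has diameter at most $6$, so the difference of the left-hand sides has expected absolute value at most $24\varepsilon$. Therefore
\[
\E\,\Big|\int\sin(\langle\xi,p\rangle+\phi)\,d\nu_\zeta-\int\sin(\langle\sigma\xi,p\rangle+\phi)\,d\nu_{\sigma\zeta}\Big|\leq C(L^{-2}+L^8\varepsilon).
\]
Averaging over $\zeta$ and using both values of $\phi$ proves the inequality. For the last assertion, take $\varepsilon=0$, let $L\to\infty$, and use the uniqueness of the Fourier transform.
\end{proof}

\section{Commutative convex combinations}\label{sec4}
In this section, we apply Proposition~\ref{fourier}, first to exactly commutative schemes and then to approximately commutative ones.

\subsection{Exact commutativity}
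A \emph{chain} is a sequence of integers $1=a_0<a_1<\cdots<a_l=N$ with $a_j\leq2a_{j-1}$. Its \emph{links} are the pairs $(a_{j-1},a_j)$. Its \emph{cost} is the sum over its links of
\[
\omega(a,b):=\begin{cases}\binom Nb\binom ba,&a<b<2a,\\[3pt] \frac12\binom Nb\binom ba,&b=2a.\end{cases}
\]
This is the number of unordered pairs of disjoint subsets of $\{1,\ldots,N\}$ of sizes $a$ and $b-a$.

\begin{proposition}\label{count}
If a scheme of arity $2$ is commutative on $\Sigma$, then its number of steps is at least the cost of some chain.
\end{proposition}
\begin{proof}
A step with edges to $u$ and $u'$ contributes the nondegenerate segment $[p_u,p_{u'}]$ to $\supp\nu$. Let $\mathcal L$ be the set of lines spanned by these segments. The number of steps is at least $|\mathcal L|$. A line belongs to $\mathcal L$ if and only if it meets $\supp\nu$ in an infinite set. By Proposition~\ref{fourier}, $\mathcal L$ is invariant under $\mathcal P_N$.

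Put $S(v):=\{i:p_v^i>0\}$. Suppose that $b\geq2$ is the size of one of these sets, and let $v$ be the first node with $|S(v)|=b$. It is neither a source nor a merge, so it is a step, with edges to $u$ and $u'$. The sets $A=S(u)$ and $B=S(u')$ have union $S(v)$. Both are proper subsets of $S(v)$, by the choice of $v$, so neither contains the other. We may assume that $a:=|A|\geq|B|$. Then $a<b\leq2a$.

Prolonging $[p_u,p_{u'}]$ beyond either end makes a coordinate negative. So the line through this segment meets the simplex exactly in the segment, and hence determines the unordered pair $\{A,B\}$. The orbit of the line is therefore at least as large as the orbit of $\{A,B\}$. The orbit of the ordered pair $(A,B)$ has
\[
\binom Nb\binom ba\binom a{|A\cap B|}
\]
elements. If $A\cap B\neq\emptyset$, the last factor is at least $2$, so the unordered pair has at least $\omega(a,b)$ images. If $A\cap B=\emptyset$, it has exactly $\omega(a,b)$ images.

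Thus $\mathcal L$ contains at least $\omega(a,b)$ lines on which exactly $b$ coordinates are not identically zero. By \eqref{weights}, $|S(o)|=N$. Start with $b=N$ and repeat the argument with $a$ in place of $b$ until $1$ is reached. This produces a chain, and the families of lines counted by its links are disjoint.
\end{proof}

\begin{lemma}\label{chain}
Let $N\geq14$ and $n=\lfloor N/2\rfloor$. The least cost of a chain is the number $g(N)$ in \eqref{gN}. It is attained by
\begin{equation}\label{best}
1,\ 2,\ 4,\ 5,\ 6,\ \ldots,\ n,\ 2n,\qquad\text{followed by $2n+1$ if $N$ is odd}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\Phi(1)=0$, $\Phi(2)=\binom N2$, $\Phi(3)=\Phi(2)+3\binom N3$, $\Phi(4)=\Phi(2)+3\binom N4$, and $\Phi(b)=\Phi(b-1)+b\binom Nb$ for $5\leq b\leq n$. Since $b\binom Nb$ increases for $b\leq n$,
\begin{equation}\label{Phi}
\Phi(b)-\Phi(a)\leq(b-a)\,b\binom Nb,\qquad3\leq a<b\leq n.
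\end{equation}

We first show that $\omega(a,b)\geq\Phi(b)-\Phi(a)$ for every link with $b\leq n$. Equality holds if $a\leq2$. Let $a\geq3$ and $j=b-a$. If $b>2j$, then
\[
\binom bj=\frac bj\binom{b-1}{j-1}\geq\frac bj\binom{2j}{j-1}\geq jb.
\]
If $b=2j$ and $j\geq4$, then $\frac12\binom{2j}j\geq2j^2=jb$. In both cases \eqref{Phi} gives the claim. For the remaining link $(3,6)$, the claim reads
\[
3\binom N4-3\binom N3+5\binom N5\leq4\binom N6.
\]
For $N=14$ this is $11921\leq12012$. For $N\geq15$ it follows, after division by $\binom N5$, from $15/(N-4)+5\leq2(N-5)/3$.

Every chain has exactly one link $(a,b)$ with $a\leq n<b$. Put $W:=\omega(n,2n)$, and note that $W\leq\frac12(N-n)\binom Nn$. We claim that
\begin{equation}\label{cross}
\omega(a,b)\geq\Phi(n)-\Phi(a)+W.
\end{equation}
If $a=n$, then either $b=2n$ or $\omega(a,b)=\binom Nn\binom{N-n}{b-n}\geq(N-n)\binom Nn$, so \eqref{cross} holds. Now let $a=n-j$ with $j\geq1$. From $2a>n\geq7$ we get $a\geq4$ and $n\geq2j+1$. Both $b-a$ and $N-b\geq2j$ are at least $j+1$. Hence
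\[
\omega(a,b)\geq\frac12\binom Na\binom{N-a}{j+1}=\frac{N-n}{2(j+1)}\binom Nn\binom nj.
\]
We have $\binom nj\geq(j+1)(2j+1)$. This follows from $n\geq7$ when $j\leq2$, and from $\binom nj\geq\binom{2j+1}3$ when $j\geq3$. So $\omega(a,b)\geq(j+\frac12)(N-n)\binom Nn$, and \eqref{Phi} gives \eqref{cross}.

If $N$ is odd, the link just considered ends at $b\leq2n<N$, and the last link of the chain costs at least $N$. Every chain thus costs at least $\Phi(n)+W$ for even $N$, and at least $\Phi(n)+W+N$ for odd $N$. These are the costs of \eqref{best}. To evaluate them, write
\[
\Phi(n)=N\sum_{i=0}^{n-1}\binom{N-1}i-N-\binom N2-3\binom N3-\binom N4.
\]
For even $N$ the first term is $N2^{N-2}$ and $W=\frac12\binom Nn$. For odd $N$ the first term is $N2^{N-2}-W$. This gives \eqref{gN}.
\end{proof}

\begin{theorem}\label{exact}
Let $N\geq14$.
\begin{itemize}
\item[(a)] Every scheme of arity $2$ that is commutative on $\Sigma$ has at least $g(N)$ steps.
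\item[(b)] For every vector $\alpha$ of positive weights with sum one, there is a scheme $T_\alpha$ of arity $2$ with $g(N)$ steps and $p_o=\alpha$, such that on every Hadamard manifold
\[
T_{\sigma\alpha}(\sigma x)=T_\alpha(x),\qquad\sigma\in\mathcal P_N.
\]
It satisfies $\varphi(T_\alpha(x))\leq\sum_i\alpha_i\varphi(x_i)$ under the assumptions of Proposition~\ref{jensen}.
\end{itemize}
For equal weights $T_\alpha$ is commutative, so the bound in \emph{(a)} is attained.
\end{theorem}
\begin{proof}
Item (a) follows from Proposition~\ref{count} and Lemma~\ref{chain}.

For item (b), let $a_0,\ldots,a_l$ be the chain \eqref{best}. Each difference $a_j-a_{j-1}$ equals $1$ or $a_{j-1}$. Write $\alpha(S)=\sum_{i\in S}\alpha_i$. We define a point $y_S$ for every set $S$ whose size belongs to the chain. Let $y_{\{i\}}=x_i$. If $|S|=a_j$ with $j\geq1$, let $y_S$ be the barycenter, with equal weights, of the points
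\begin{equation}\label{split}
\gamma_{y_A,y_B}\big(\alpha(B)/\alpha(S)\big),
\end{equation}
where $\{A,B\}$ runs over the unordered partitions of $S$ into sets of sizes $a_{j-1}$ and $a_j-a_{j-1}$. The point \eqref{split} is unchanged when $A$ and $B$ are exchanged. Set $T_\alpha(x):=y_{\{1,\ldots,N\}}$.

By induction, all the points \eqref{split} have the weight vector $\sum_{i\in S}\alpha_i\mathbf e_i/\alpha(S)$. So $y_S$ is a merge, and $p_o=\alpha$. Level $j$ has $\omega(a_{j-1},a_j)$ steps, for a total of $g(N)$. A second induction gives $y_S(\sigma\alpha,\sigma x)=y_{\sigma(S)}(\alpha,x)$, which proves the invariance. Jensen's inequality is Proposition~\ref{jensen}.
\end{proof}

\begin{remark}
For a link $(a,a+1)$ and equal weights, the points \eqref{split} have the form used in the first round of \cite{bmp}. The link $(2,4)$ is Poloni's device for four matrices \cite{poloni}. Passing from orders to subsets is the classical idea of dynamic programming \cite{held}, and the final count resembles the exact monotone complexity of the permanent found by Jerrum and Snir \cite{jerrum}. The main content of Theorem~\ref{exact} is item (a): no other arrangement, symmetric or not, saves a single step.
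\end{remark}

\subsection{Approximate commutativity}
The sets $S(v)$ are unstable under small changes of the weights, and a step with tiny $w_e$ has almost no effect on the output. For approximate commutativity we therefore replace the size of $S(v)$ by the median of the coordinates of $p_v$. This locates an edge that carries substantial weight and has a large, well separated orbit.

In this subsection, $2\leq k\leq N$ and $m\geq1$ are integers, and
\[
r:=\Big\lfloor\frac Nk\Big\rfloor,\qquad\delta:=\frac1{4kNm},\qquad R:=\frac{\delta}{16N^3}.
\]

\begin{lemma}\label{median}
Consider a scheme of arity $k$ with at most $m$ steps. Suppose that $\min_ip_o^i\geq1/(2N)$ and $kN^2m\leq\binom Nr$. Then there are an edge $e=(v,u)$ with $w_e|\Delta_e|\geq\delta$ and a point $q=p_v+\tau_0\Delta_e$, with $0\leq\tau_0\leq1/4$, such that $\sigma q$ is at distance at least $R$ from $\supp\nu$ for at least half of the $\sigma\in\mathcal P_N$.
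\end{lemma}
\begin{proof}
Call $B\subset\{1,\ldots,N\}$ \emph{large} if $|B|>N-r$. A large set has more than $N/2$ elements, and any $k$ large sets have a common element. The \emph{oscillation} of $p$ on $B$ is $\max_{i,j\in B}|p^i-p^j|$. Let $\med p$ be the $\lceil N/2\rceil$-th smallest coordinate of $p$. This function is $1$-Lipschitz and vanishes at each $\mathbf e_i$. For large $B$ it lies between $\min_{i\in B}p^i$ and $\max_{i\in B}p^i$.

Call an edge $e=(v,u)$ \emph{tame} if $p_v$ and $p_u$ both have oscillation less than $\delta$ on some large set $B_e$. Suppose that every edge that is not tame has $w_e|\Delta_e|<\delta$. Given a step $v$, choose an index $i$ common to the sets $B_e$ of its tame edges. Over the edges leaving $v$ we have $\sum w_e\Delta_e=0$, and so
\[
\sum w_e(\med p_u-\med p_v)=\sum w_e\big[(\med p_u-p_u^i)-(\med p_v-p_v^i)\big].
\]
Each term on the right has absolute value less than $2\delta$. For a tame edge this follows from $i\in B_e$ and $w_e\leq1$. For any other edge the term is bounded by $2w_e|\Delta_e|$. Merges contribute zero. Now \eqref{tele} gives $\med p_o<2km\delta=1/(2N)$, a contradiction. Hence there is an edge $e=(v,u)$ that is not tame and has $w_e|\Delta_e|\geq\delta$.

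Consider a pair of coordinates that differ by at least $\delta$ at $p_v$ or at $p_u$. Their difference at $p_v+\tau\Delta_e$ is affine in $\tau\in[0,1]$. If its absolute value is ever less than $\delta/(8N^2)$, its slope has absolute value at least $\delta/2$. So this happens on a set of length at most $1/(2N^2)$. There are fewer than $N^2/2$ pairs, so some $\tau_0\in[0,1/4]$ avoids all these sets. Since $e$ is not tame, $q:=p_v+\tau_0\Delta_e$ has oscillation at least $\delta/(8N^2)=2NR$ on every large set.

Sort the coordinates of $q$ and cut the list at each gap of size at least $2R$. This gives an ordered partition of $\{1,\ldots,N\}$. The oscillation of $q$ on each block is less than $2NR$, so the block sizes $n_1,\ldots,n_l$ are at most $N-r$. The vector $(N-r,r,0,\ldots,0)$ therefore majorizes $(n_1,\ldots,n_l)$. As $\log n!$ is convex, the number of ordered partitions with these block sizes is
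\[
\frac{N!}{n_1!\cdots n_l!}\geq\binom Nr.
\]
To each of them associate the open convex cone on which $p^i<p^j$ whenever $i$ is in an earlier block than $j$. Two distinct partitions have initial unions of blocks $U\neq U'$ of equal size. For $i\in U\setminus U'$ and $j\in U'\setminus U$, their cones lie strictly on opposite sides of the hyperplane $p^i=p^j$. A segment crosses each such hyperplane at most once, so it meets at most $\binom N2+1\leq N^2/2$ cones.

The support of $\nu$ consists of at most $km$ segments, so it meets at most half of the cones. The open ball of radius $R$ about $\sigma q$ lies in one of the cones, and this cone is uniformly distributed when $\sigma$ is. The lemma follows.
\end{proof}

\begin{theorem}\label{approx}
Let $2\leq k\leq N$, $m\geq1$ and $\varepsilon>0$. Suppose that a random scheme always has arity $k$ and at most $m$ steps, and is $\varepsilon$-commutative on $\Sigma$. Then
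\[
m\geq\frac c{kN^5}\min\left\{\binom N{\lfloor N/k\rfloor},\ \varepsilon^{-1/10}\right\},
\]
where $c>0$ is an absolute constant. In particular, $m\geq cN^{-6}\min\{2^N,\varepsilon^{-1/10}\}$ when $k=2$.
\end{theorem}
\begin{proof}
We may assume that $kN^2m\leq\binom Nr$ and $\varepsilon\leq1/(4N^2)$, since otherwise the bound is immediate. By \eqref{weights}, $\E|p_o^i-1/N|\leq\varepsilon$ for each $i$. By Markov's inequality, $\min_ip_o^i\geq1/(2N)$ with probability at least $1-2N^2\varepsilon\geq1/2$.

Fix a scheme for which this holds, and take $e$ and $q$ from Lemma~\ref{median}. Let $A$ be a large absolute constant, and put
\[
\rho:=\frac R{A\sqrt N},\qquad L:=\frac{A\sqrt N}\rho=64A^2kN^5m,\qquad\eta:=\exp(-A^2N/2).
\]
Let $\xi\in\R^N$ have independent centered Gaussian coordinates of variance $\rho^{-2}$. Then
\[
G(y):=\int\exp\Big(-\frac{|p-y|^2}{2\rho^2}\Big)d\nu(p)=\E_\xi\big[\hat\nu(\xi)\exp(-\mathrm i\langle\xi,y\rangle)\big].
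\]
Since $\sigma\xi$ has the same law as $\xi$,
\begin{equation}\label{G}
\E_\xi|\hat\nu(\xi)-\hat\nu(\sigma\xi)|\geq G(q)-G(\sigma q).
\end{equation}
We have $|\Delta_e|\geq\delta\geq4\rho$. In \eqref{nu}, keep only the edge $e$ and the interval $\tau_0\leq\tau\leq\tau_0+\rho/|\Delta_e|$. On this interval both $1-\tau$ and the Gaussian kernel centered at $q$ are at least $1/2$. Thus
\[
G(q)\geq\tfrac14w_e|\Delta_e|\rho\geq\tfrac14\delta\rho\geq\rho^2.
\]
On the other hand, $G(\sigma q)\leq\eta$ for at least half of the permutations.

Now average over the scheme, over $\xi$, and over a uniform $\sigma$. By \eqref{G}, the mean of $|\hat\nu(\xi)-\hat\nu(\sigma\xi)|$ is at least $(\rho^2-\eta)/4$. This quantity never exceeds $1$, and $\xi$ lies outside $[-L,L]^N$ with probability at most $2N\eta$. For large $A$ we have $L\geq L_0$, so Proposition~\ref{fourier} gives
\[
\tfrac14\rho^2\leq CL^{-2}+CL^8\varepsilon+3N\eta.
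\]
Here $L^{-2}=\rho^2/(A^2N)$ and $1/\rho=64AkN^{9/2}m\leq64AN^{5/2}2^N$. We can therefore fix $A$, independently of $N$, $k$ and $m$, so that the first and last terms on the right are each at most $\rho^2/16$ and $A^2\geq4$. Then $CL^8\varepsilon\geq\rho^2/8\geq L^{-2}$. Hence $L\geq c\,\varepsilon^{-1/10}$, which is the desired bound. For $k=2$, use $\binom N{\lfloor N/2\rfloor}\geq2^N/(N+1)$.
\end{proof}

Neither term of the minimum can be removed when $k=2$. Let $m(N,\varepsilon)$ be the least number of steps in a scheme of arity $2$ that is $\varepsilon$-commutative on every Hadamard manifold.

\begin{corollary}
For $N\geq14$ and $0<\varepsilon<1$,
\[
cN^{-6}\min\{2^N,\varepsilon^{-1/10}\}\leq m(N,\varepsilon)\leq CN\min\{2^N,\varepsilon^{-2}\}.
\]
\end{corollary}
\begin{proof}
A scheme without steps has $p_o=\mathbf e_i$ for some $i$, which \eqref{weights} excludes. The lower bound is then Theorem~\ref{approx}. Theorem~\ref{exact} gives $m(N,\varepsilon)\leq g(N)\leq N2^N$. Lim and P\'alfia \cite{lim} proved that the inductive mean of the list $x_1,\ldots,x_N$ repeated $\ell$ times lies within $2\ell^{-1/2}\diam\{x_1,\ldots,x_N\}$ of the barycenter with equal weights. This scheme has fewer than $N\ell$ steps and is $4\ell^{-1/2}$-commutative. Take $\ell=\lceil16\varepsilon^{-2}\rceil$.
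\end{proof}

\begin{remark}\,
\begin{enumerate}
\item[(i)] A scheme that approximates any commutative map on $\Sigma$ with relative error $\varepsilon$ is $2\varepsilon$-commutative. So Theorem~\ref{approx} applies at once to approximations of the barycenter, of the combination of \cite{bento}, and of every other commutative mean. For example, suppose that a fixed iteration uses $w$ geodesic steps per round and approximates such a mean with relative error $\exp(-t/t_0)$ after $t$ rounds, where $t_0\geq1$. Taking $t=\lceil8Nt_0\rceil$ gives $wt_0\geq c\,2^N/N^7$.
\item[(ii)] Both lower bounds hold in every dimension $n\geq2$, since $\Sigma$ is a convex subset of $\Sigma\times\R^{n-2}$.
\item[(iii)] The lower bounds do not cover methods that extend geodesics or choose their ratios from measured distances. The proof uses the oscillating curvature of $\Sigma$, and we do not know whether the bounds hold on the hyperbolic plane or on positive definite matrices. We do not claim that the exponent $1/10$ is sharp.
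\end{enumerate}
\end{remark}

\end{document}
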